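# Cutting Planes of Bounded Treewidth and Linear Programs of Size $n^{\tilde O(1/\varepsilon)}$ for the Planar Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The domino-parity inequalities for the Symmetric Traveling Salesman Problem can be separated in polynomial time when the support graph is planar. We place them at the bottom of a rapidly converging hierarchy.

For a connected planar graph on $n$ vertices and an integer $w\ge3$, we construct a linear relaxation, of size $n^{O(w)}$, of its graphical traveling salesman polyhedron. Level 3 implies all domino-parity inequalities. Level $w$ implies every valid inequality for which contracting the edges with coefficient zero leaves treewidth at most $w-2$. The integrality ratio at level $w$ is $1+O(\log^2 w/w)$, for all non-negative costs.

The analysis also gives a randomised approximation scheme for edge-weighted planar graphs, with expected running time $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ times a polynomial in the input size. The corresponding factor in Klein's scheme is $2^{O(1/\varepsilon^2)}$.

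**Keywords:** traveling salesman problem, planar graphs, cutting planes, treewidth, approximation schemes.

## 1 Introduction

The *Symmetric Traveling Salesman Problem* (STSP) asks for a cheapest Hamiltonian circuit in a complete graph on $n$ vertices. A branch-and-cut algorithm repeatedly looks for valid inequalities that are violated by a fractional point $x^*$. This *separation* problem is solved on the *support graph*, formed by the edges with $x^*_e>0$.

It is convenient to work with closed walks. A *tour* of a connected graph $G=(V,E)$ is a vector $z\in\mathbb Z_+^E$ such that the multigraph on $V$ with $z_e$ copies of each edge $e$ is connected and has even degrees. The convex hull $P(G)$ of the tours is the *graphical traveling salesman polyhedron* [7]. Its recession cone is $\mathbb R_+^E$, so every valid inequality $cx\ge b$ has $c\ge0$. The simplest examples are the *subtour elimination constraints* (SECs)

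$$x(\delta(S))\ge2\qquad(\emptyset\ne S\subsetneq V).\tag{1}$$

Here $\delta(S)$ is the set of edges leaving $S$, and $x(F)=\sum_{e\in F}x_e$.

If $G$ is the support graph of $x^*$, any valid inequality for $P(G)$ extends to one for the STSP with the same violation. One gives each missing edge the $c$-distance between its ends as its coefficient. Minimising non-negative costs over $P(G)$, for planar $G$, is called the *planar TSP*.

The separation results most relevant here are the following.

- Letchford [19] separates the *domino-parity* (DP) inequalities, a superclass of the comb inequalities, in $O(n^3)$ time on planar support graphs. Letchford & Pearson [20] give faster planar routines for SECs and for two subclasses of the DP inequalities. Separating exactly the combs is $\mathcal{NP}$-hard on general graphs [12].
- Cook, Espinoza & Goycoolea [6] extend Letchford's method to certain inequalities with a fixed number of handles.
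- Carr [5] treats inequalities lifted from a fixed number of vertices. The *local cuts* of Applegate et al. [1] also come from shrinking the support graph to a few vertices.

Planarity helps other kinds of algorithm too.

- Arora et al. [3] gave an approximation scheme for the planar TSP. The scheme of Klein [16] takes $2^{O(1/\varepsilon^2)}n$ time, or $2^{O(1/\varepsilon)}n$ time for unit costs. Marx [22] showed that time $2^{O((1/\varepsilon)^{1-\delta})}n^{O(1)}$, for any $\delta>0$, would refute the Exponential Time Hypothesis (ETH). Recently, Le [18] embedded planar graphs into graphs of treewidth $O(\varepsilon^{-1}\log n)$, a bound that grows with $n$.
- The planar TSP can be solved exactly in $2^{O(\sqrt n)}$ time (see Dorn et al. [10]).

Letchford & Pearson [20] read these two lines of work as signs that planar instances are well suited to branch-and-cut. We show that planar separation, approximation and subexponential exact solution all occur as levels of one family of linear programs.

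Define the *width* of a valid inequality $cx\ge b$ for $P(G)$ to be the treewidth of the graph obtained by contracting all edges with $c_e=0$. Bounding the width restricts neither the number of remaining vertices nor the coefficients. For connected planar $G$ and $w\ge3$, we obtain:

- a relaxation $Q_w$ of $P(G)$, given by a linear program of size $n^{O(w)}$, that implies all DP inequalities and all valid inequalities of width at most $w-2$ (Theorem 1);
- the bound $1+O(\log^2w/w)$ on its integrality ratio, so that a single linear program of size $n^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ has ratio $1+\varepsilon$ for all non-negative costs on $G$ (Theorem 2);
- a randomised approximation scheme for the planar TSP, with expected time $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ times a polynomial in the input size (Theorem 3).

As with combs in [19], the first result separates a superclass: the inequality returned need not itself have small width. The third nearly matches Marx's bound on the dependence on $\varepsilon$, but it is not linear in $n$ as Klein's scheme is.

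Several ingredients are borrowed. Section 2 dualises a single-commodity flow formulation [13], and counts enclosed vertices along dual walks as in Park & Phillips [26]. Section 3 uses the Sherali–Adams construction [28], whose link with treewidth and planarity is known for other problems [4, 21]. Sections 4 and 5 follow Klein's plan of deleting some edges and contracting others. They also use circle packings, as in [24], and shifted dissections, as in [2, 11]. The saving over [16] comes from letting the accuracy of the deletion step vary across the graph. A related idea for Euclidean instances appears in [15].

Section 2 introduces the inequalities and Section 3 the relaxations. Section 4 bounds the integrality ratio, Section 5 gives the approximation scheme, and Section 6 contains concluding remarks.

## 2 Labellings and Pattern Inequalities

From now on, $G$ is a connected simple plane graph with $n\ge3$ vertices. Its set of faces is $\Phi$, so $|\Phi|\le2n$. Its dual multigraph is $\bar G$, and we identify the edges of $\bar G$ with those of $G$. Orient each edge $e$ arbitrarily, and direct it in $\bar G$ from its left face $f_e$ to its right face $g_e$.

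We use four standard facts.

- The minimal cuts of $G$ are the circuits of $\bar G$.
- The complement of a spanning tree of $G$ is a spanning tree of $\bar G$.
- Over any abelian group, the circulations in $G$ are the vectors $(\pi(g_e)-\pi(f_e))_{e\in E}$, where $\pi$ ranges over functions on $\Phi$.
- The treewidths of a connected plane multigraph and its dual differ by at most one (see [23]).

### 2.1 Tours as labellings of faces

Every spanning tree of $G$ supports a flow with values in $\mathbb Z_n$ and net outflow 1 at every vertex, because these outflows sum to zero. Fix one such flow $a$. Its net flow out of a set $S$ is $|S|$, which is non-zero in $\mathbb Z_n$ whenever $\emptyset\ne S\ne V$.

For a walk $W$ in $\bar G$, let $a(W)$ be the sum of the values $a_e$ along $W$, signed by the direction of traversal. Let $x(W)$ be the sum of the values $x_e$, counted with multiplicity. If $W$ runs once round a minimal cut $\delta(S)$, then

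$$a(W)=\pm|S|\ne0.\tag{2}$$

A *label* is an element of $\Lambda=\mathbb Z_2\times\mathbb Z_n$. Its two coordinates are its *colour* and its *potential*. We regard $a_e$ as the label $(0,a_e)$. Define

$$\|(\sigma,\pi)\|=\begin{cases}0&\text{if }\sigma=0,\ \pi=0,\\ 1&\text{if }\sigma=1,\\ 2&\text{if }\sigma=0,\ \pi\ne0.\end{cases}$$

This function is invariant under negation. It also satisfies the triangle inequality, since all its non-zero values are 1 or 2. For a *labelling* $\ell:\Phi\to\Lambda$, put

$$z_e(\ell)=\|\ell(g_e)-\ell(f_e)-a_e\|.$$

**Lemma 1** *For every labelling $\ell$, the vector $z(\ell)$ is a tour. For every tour $z$, there is a labelling $\ell$ with $z(\ell)\le z$.*

**Proof.** The edges with $z_e(\ell)$ odd are those across which the colour changes. They form a circulation over $\mathbb Z_2$, so all degrees are even. If $z(\ell)$ vanished on a cut $\delta(S)$, then $a$ would agree on that cut with the circulation given by the potentials. Its net flow out of $S$ would be zero, which is impossible. Hence $z(\ell)$ is a tour.

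Conversely, let $z$ be a tour. Its odd edges form a circulation over $\mathbb Z_2$, so we can choose colours that change exactly across those edges. Let $a'$ be a flow with the same net outflows as $a$, supported on a spanning tree inside the support of $z$. Choose potentials that represent the circulation $a-a'$. Then $z_e(\ell)=0$ if $z_e=0$, and $z_e(\ell)=1$ if $z_e$ is odd. In the remaining case, $z_e(\ell)\le2\le z_e$. $\square$

### 2.2 Patterns

A *pattern* is a directed multigraph $H$, whose vertices and edges we call *nodes* and *links*, together with:

- a face $\rho(i)$, the *anchor*, for each node $i$;
- a walk $W_\alpha$ in $\bar G$ from $\rho(i)$ to $\rho(j)$, for each link $\alpha=ij$.

Anchors may coincide, and walks may overlap or cross. For an assignment $\lambda$ of labels to the nodes, put

$$z_\alpha(\lambda)=\|\lambda(j)-\lambda(i)-a(W_\alpha)\|.$$

Given weights $\gamma_\alpha\ge0$, the *pattern inequality* is

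$$\sum_\alpha\gamma_\alpha\,x(W_\alpha)\ \ge\ \min_\lambda\sum_\alpha\gamma_\alpha z_\alpha(\lambda).\tag{3}$$

Its *treewidth* is that of the undirected graph underlying $H$.

**Lemma 2** *Pattern inequalities are valid for $P(G)$.*

**Proof.** Given a tour $z$, choose $\ell$ with $z(\ell)\le z$, and let $\lambda=\ell\circ\rho$. The triangle inequality along $W_\alpha$ gives $z(W_\alpha)\ge z_\alpha(\lambda)$. $\square$

We recall the DP inequalities. Let $t$ be odd. For $j=1,\dots,t$, let $(A_j,B_j,C_j)$ be a partition of $V$ into non-empty sets, and let $D_j$ be the set of edges joining different parts. Write $E(A:B)$ for the set of edges between $A$ and $B$. Given a *handle* $U\subseteq V$, let $F$ be the symmetric difference of $\delta(U)$ and all the sets $E(A_j:B_j)$. The DP inequality is

$$x(F)+\sum_{j=1}^t x(D_j)\ge3t+1.\tag{4}$$

**Lemma 3** *(a) The SECs and DP inequalities are implied by non-negativity and the pattern inequalities of treewidth at most 2.*

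*(b) A valid inequality of width $s$ is implied by a pattern inequality of treewidth at most $s+1$.*

**Proof.** (a) Every cut contains a minimal cut $\delta(S)$. Take one node and one loop, whose walk runs round $\delta(S)$. By (2), inequality (3) then reads $x(\delta(S))\ge2$.

For (4) we use the structure found by Letchford [19]. The SECs give $x(D_j)\ge3$, so we may assume that $x(D_j)<4$ for all $j$. Then $A_j$, $B_j$ and $C_j$ induce connected subgraphs, since otherwise $D_j$ would separate $V$ into at least four parts and have weight at least 4. They are pairwise adjacent, since otherwise $D_j$ would contain two disjoint cuts.

Shrinking the three sets therefore gives a triangle with parallel edges. Hence $E(A_j:B_j)$, $E(B_j:C_j)$ and $E(C_j:A_j)$ are three paths in $\bar G$ with the same two ends. Any two of them form a minimal cut. By (2), their $a$-values are distinct when they are directed alike.

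Join the two ends by a *virtual edge*. Since $\delta(U)$ has even degrees in $\bar G$, so does the multigraph formed by $F$ and the $t$ virtual edges. This multigraph thus contains a circuit with an odd number $t'$ of virtual edges. Replace each of these by three parallel links, one for each path. The result is a pattern of treewidth at most 2, to which we give unit weights.

Under any $\lambda$, a triple of links contributes 3 if its ends have different colours, and at least 4 otherwise. A link from $F$ contributes 1 if its ends have different colours. The colour changes an even number of times round the circuit, so the total is at least $3t'+1$. Adding $x(D_j)\ge3$ for the other $t-t'$ partitions, and using non-negativity, gives (4).

(b) Let the inequality be $cx\ge b$. Take for $H$ the graph $\bar G$ without the edges of coefficient zero. Each face is its own anchor, each edge is its own walk, and $\gamma=c$. By Lemma 1, the right-hand side of (3) is the minimum cost of a tour, which is at least $b$. Finally, $H$ is a subgraph of the dual of the graph obtained from $G$ by contracting a maximal forest of zero edges. Its treewidth is therefore at most $s+1$. $\square$

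## 3 Separation of Inequalities of Bounded Treewidth

Fix $w\ge3$. For each set $S$ of at most $w$ faces, introduce variables describing a probability distribution $\mu_S$ on $\Lambda^S$. Impose the following linear constraints.

1. If $S'\subset S$, then $\mu_{S'}$ is the marginal of $\mu_S$.
2. For each edge $e$, we have $x_e\ge\mathbb E\,\|\ell(g_e)-\ell(f_e)-a_e\|$, where $\ell$ is drawn from $\mu_{\{f_e,g_e\}}$.

Let $Q_w$ be the projection of the feasible region onto the $x$ variables. The system has size $n^{O(w)}$ and does not involve any costs.

**Lemma 4** *Let $x\in Q_w$, and let $H$ be a pattern of treewidth less than $w$. There is a random assignment $\lambda$ such that $\mathbb E\,z_\alpha(\lambda)\le x(W_\alpha)$ for every link $\alpha$.*

**Proof.** We first claim that every walk $W$ from $f$ to $g$ in $\bar G$ satisfies

$$\mathbb E\,\|\ell(g)-\ell(f)-a(W)\|\le x(W),\tag{5}$$

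where $\ell$ is drawn from $\mu_{\{f,g\}}$. This is clear for a walk with no edges. Otherwise, let $g'$ be the penultimate face of $W$, and draw $\ell$ from $\mu_{\{f,g',g\}}$. Apply the triangle inequality to the last edge and the rest of the walk. The claim follows from the constraints and induction.

Now take a rooted tree decomposition of $H$ with bags of at most $w$ nodes. For a bag $Y$, draw $\ell$ from $\mu_{\rho(Y)}$ and give each $i\in Y$ the label $\ell(\rho(i))$. The distributions so defined agree on the intersections of bags.

Sample the root bag. Then sample each further bag, conditionally on the labels that it shares with its parent. The bags containing a given node form a subtree, so this defines one assignment $\lambda$, and it has the prescribed distribution on every bag. Each link lies in a bag, so (5) completes the proof. $\square$

**Theorem 1** *Let $G$ be a connected planar graph, and let $w\ge3$.*

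*(a) $Q_w$ contains $P(G)$. It satisfies all SECs, all DP inequalities, all pattern inequalities of treewidth less than $w$, and all valid inequalities for $P(G)$ of width at most $w-2$.*

*(b) $Q_w=P(G)$ whenever $w\ge\operatorname{tw}(G)+2$, and hence for some $w=O(\sqrt n)$.*

*(c) Given a rational $x^*\in\mathbb R^E$, one can either verify that $x^*\in Q_w$ or find a valid inequality for $P(G)$ that is violated by $x^*$. The time is $n^{O(w)}$ times a polynomial in the size of $x^*$.*

**Proof.** For a tour $z$, concentrate all the distributions on the labelling given by Lemma 1. This shows that $z\in Q_w$. For $x\in Q_w$ and a pattern of treewidth less than $w$, Lemma 4 shows that the left-hand side of (3) is at least $\mathbb E\sum_\alpha\gamma_\alpha z_\alpha(\lambda)$. It is therefore at least the right-hand side. Lemma 3 gives the rest of (a).

Part (b) follows because contraction does not increase treewidth, and planar graphs have treewidth $O(\sqrt n)$. For (c), solve the linear system with $x=x^*$. If it is infeasible, Farkas' lemma gives an inequality that is valid for $Q_w$ and violated by $x^*$. $\square$

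For example, any inequality obtained by shrinking $G$ into $k$ connected vertex sets has width $O(\sqrt k)$. One linear program of size $n^{O(\sqrt k)}$ therefore implies all such local cuts.

## 4 The Integrality Ratio

In this section, $x\ge0$ is any vector satisfying the SECs, and $k\ge2$ is an integer. We construct a random pattern of treewidth $O(k\log k)$ that represents $x$ with relative error $O(\log k/k)$. Phase 1 groups the faces into *clusters*. Phase 2 divides each cluster into *blocks*, with a fineness that depends on the cluster. We begin with the tool that determines this fineness.

### 4.1 A decomposition for all scales

Let $R$ be a connected simple plane graph with at least four vertices. A *dissection* of $R$ is a rooted tree of non-empty edge sets. The root is $E(R)$, each leaf is a single edge, and each non-leaf set is partitioned by its at most four children. A set $X$ *splits* a vertex if that vertex meets edges both inside and outside $X$.

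**Lemma 5** *There are a random dissection of $R$ and random ranks $h(v)\ge1$ such that:*

*(i) $\Pr[h(v)>t]\le4/t$ for every vertex $v$ and every $t\ge1$;*

*(ii) for every $t\ge1$, each set $X$ of the dissection splits at most $26t$ vertices of rank at most $t$;*

*(iii) the edges of each set $X$ form at most four intervals in the cyclic order round any vertex.*

*Properties (ii) and (iii) hold for every outcome.*

**Proof.** Extend $R$ to a triangulation. Koebe's theorem [17] represents its vertices by closed discs with disjoint interiors, such that adjacent discs touch. The contact points occur round each disc in the cyclic order of the embedding. Identify each edge of $R$ with its contact point. Scale the discs to lie in $(0,1)^2$, and let $r_v$ be the radius of disc $v$.

Choose $\xi$ uniformly in $[0,1)^2$, and divide the square $[0,2)^2-\xi$ recursively into four equal half-open *cells*. The sets of contact points in the cells give the dissection, once we omit empty sets and stop at singletons. A circle meets a square in at most four arcs, which proves (iii).

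Let $L(v)$ be the largest side length, at most 1, of a cell whose boundary meets disc $v$. Put $h(v)=\max\{1,L(v)/r_v\}$. Suppose that $h(v)>t$, and let $L$ be the smallest power of two exceeding $tr_v$. Then $L\le1$, and disc $v$ meets a line of a uniformly shifted grid of side $L$. This has probability at most $4r_v/L\le4/t$, which proves (i).

The root splits no vertex. Suppose that a cell of side $L\le1$ splits $v$, and that $h(v)\le t$. Then disc $v$ meets the boundary of the cell, so $r_v\ge L/t$. It therefore contains a disc of radius $L/t$ lying within distance $2L/t$ of that boundary. The region within this distance has area at most

$$4(L+4L/t)(4L/t)\le80L^2/t.$$

The smaller discs have disjoint interiors, so there are at most $80t/\pi<26t$ of them. $\square$

### 4.2 Phase 1: forming clusters

By (1), the edges crossing any partition of $V$ into $p\ge2$ parts have $x$-weight at least $p$. The Tutte–Nash-Williams theorem then shows that $x$ dominates a convex combination of spanning trees (see [27]). This justifies the first of the following steps.

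1. Choose a random spanning tree $T$ of $G$ with $\Pr[e\in T]\le x_e$ for all $e$.
2. Root the dual spanning tree $\bar T=E\setminus T$ at any face. Let $d(f)$ be the $x$-length of the path in $\bar T$ from the root to $f$. The *span* of an edge of $\bar T$, with parent $p$ and child $g$, is the interval $(d(p),d(g)]$.
3. Choose $\theta$ uniformly in $[0,1)$. Remove from $\bar T$ the edges whose spans meet $\theta+\mathbb Z$. The components are the *clusters*. The removed edges and the edges of $T$ are called *external*.
4. Contract each cluster in $\bar G$, and subdivide each external edge twice. Apply Lemma 5 to the resulting simple plane graph $R$.
5. Call a vertex of $R$ *lost* if its rank exceeds $k$. *Discard* an external edge if one of its ends or subdivision vertices is lost. Let $Z$ be the set of discarded edges.

The span of an edge $e$ has length $x_e$, so

$$\Pr[e\text{ is external}]\le2x_e.\tag{6}$$

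### 4.3 Phase 2: forming blocks

The *top* of a subtree of $\bar T$ is its face nearest to the root. Perform the following steps independently for each cluster $v$.

1. Put $q_v=\lceil k/h(v)\rceil$, and choose $\theta_v$ uniformly in $[0,1/q_v)$.
2. *Mark* each edge of the cluster whose span meets $\theta_v+\mathbb Z/q_v$. The components left after removing the marked edges are the *blocks*.
3. Anchor the block containing the top of the cluster at that face.
4. For any other block, let $g$ be its top and $p$ the parent of $g$. Let $m$ be the largest point of $\theta_v+\mathbb Z/q_v$ in $(d(p),d(g)]$. Anchor the block at $g$ with probability $(m-d(p))/(d(g)-d(p))$, and at $p$ otherwise.

In step 4, the expected value of $d$ at the anchor is exactly $m$. The blocks of $v$ form a rooted tree. Since $d$ increases by less than 1 along any downward path in a cluster, a downward path in this tree has at most $q_v+1$ blocks.

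Write $B(f)$ for the block containing $f$, and $\rho(B)$ for the anchor of block $B$. Note that $\rho(B(f))$ is $f$ or an ancestor of $f$.

Let $I$ be the set of unmarked edges of the clusters, and let $K=E\setminus(I\cup Z)$. Our pattern is $H=\bar G/I-Z$. Its nodes are the blocks, and its links are the edges in $K$. The walks are as follows.

- For a marked edge $e$, the walk $W_e$ is the path in $\bar T$ between the anchors of its two blocks.
- For an external edge $e\in K$, the walk $W_e$ follows $\bar T$ from $\rho(B(f_e))$ to $f_e$, traverses $e$, and follows $\bar T$ from $g_e$ to $\rho(B(g_e))$.

An assignment $\lambda$ of labels to the blocks extends to a labelling of the faces by

$$\ell(f)=\lambda(B(f))+a\big(\text{path in }\bar T\text{ from }\rho(B(f))\text{ to }f\big).\tag{7}$$

Two walks in a tree with the same ends have the same $a$-value. Hence

$$z_e(\ell)=0\ \ (e\in I),\qquad z_e(\ell)=z_e(\lambda)\ \ (e\in K),\qquad z_e(\ell)\le2\ \ (e\in Z).\tag{8}$$

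Moreover, every labelling with $z_e(\ell)=0$ on $I$ arises from (7). In view of (8), we define

$$y_e=0\ \ (e\in I),\qquad y_e=x(W_e)\ \ (e\in K),\qquad y_e=2\ \ (e\in Z).$$

### 4.4 Analysis

**Lemma 6** *For every edge $e$,*
$$\mathbb E\,y_e\le\Big(1+\frac{68+16\ln k}{k}\Big)x_e.$$

**Proof.** First condition on phase 1, and put $\Delta(f)=d(f)-d(\rho(B(f)))$. Let $f$ lie in a cluster $v$ with top $f_0$. Let $m$ be the largest point of $\theta_v+\mathbb Z/q_v$ not exceeding $d(f)$. Then $u=d(f)-m$ is uniform in $[0,1/q_v)$.

If $m\le d(f_0)$, then $f$ lies in the top block, and $\Delta(f)=d(f)-d(f_0)$. Otherwise $m$ is the point used in step 4 for $B(f)$, so $\Delta(f)$ has conditional mean $u$. Thus

$$\mathbb E\,\Delta(f)=\mathbb E\min\{u,\ d(f)-d(f_0)\}.\tag{9}$$

Within a cluster, this quantity is non-decreasing in $d(f)$. It is at most $1/q_v\le\min\{1,h(v)/k\}$.

Suppose that $e$ is not external, with parent $p$ and child $g$. The anchor of $B(p)$ equals, or is an ancestor of, the anchor of $B(g)$. So, whether or not $e$ is marked,

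$$y_e=x_e+\Delta(p)-\Delta(g).$$

By (9), the mean of $y_e$ is at most $x_e$.

If $e$ is external, then

$$y_e\le x_e+\Delta(f_e)+\Delta(g_e)+2\cdot\mathbf 1[e\in Z].$$

Now average over the ranks. Lemma 5(i) gives $\Pr[e\in Z]\le16/k$ and

$$\mathbb E\min\{1,h(v)/k\}\le\frac1k\Big(1+\int_1^k\frac{4\,dt}{t}\Big)=\frac{1+4\ln k}{k}.$$

Given $T$ and $\theta$, the mean of $y_e$ is therefore at most $x_e+(34+8\ln k)/k$ for an external edge, and at most $x_e$ for any other edge. The result follows from (6). $\square$

**Lemma 7** *For every outcome, $H$ has treewidth $O(k\log k)$.*

**Proof.** Let $H'$ be $H$ with its external links subdivided twice. Then $H$ is a minor of $H'$. The blocks of a lost cluster form a component of $H'$ that is a tree, so we may delete them. Regard each subdivision vertex of $R$ as a cluster with one block.

Let $e$ be an edge of $R$, and let $v$ be an end of $e$ that is not lost. Let $N(e,v)$ consist of the block of $v$ at which $e$ is attached, together with its ancestors among the blocks of $v$. Since $h(v)\le k$,

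$$|N(e,v)|\le\lceil k/h(v)\rceil+1\le3k/h(v).$$

Let $N(e)$ be the union of these sets over the ends of $e$ that are not lost.

Every leaf face of a cluster meets an external edge, because faces have degree at least three in $\bar G$. Hence every vertex and every edge of $H'$ lies within some set $N(e)$.

For a set $X$ of the dissection, let $\partial X$ be the set of blocks that lie in $N(e)$ for some $e\in X$, and in $N(e')$ for some $e'\notin X$. Give each leaf $\{e\}$ the bag $N(e)$. Give each other set the union of the sets $\partial X$ over its children. The bags containing a given block then form the minimal subtree joining the leaves that contain it. We thus obtain a tree decomposition of a supergraph of $H'$. The leaf bags have size at most $6k$, so it remains to bound $|\partial X|$.

Let $B\in\partial X$ be a block of $v$. Then $X$ splits $v$. Consider the edges of $R$ attached to $v$ at $B$ or at a descendant of $B$. They form an interval in the cyclic order round $v$, because $v$ was obtained by contracting a plane tree. This interval has edges both inside and outside $X$, so it contains an end of a maximal interval of $X$.

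By Lemma 5(iii), there are at most eight such end edges $e$ at $v$, and $B$ lies in one of the corresponding sets $N(e,v)$. Group the split vertices according to the ranges $2^j\le h(v)<2^{j+1}$, and apply Lemma 5(ii). This gives

$$|\partial X|\le\sum_{\substack{v\text{ split by }X\\ h(v)\le k}}\frac{24k}{h(v)}\le24k\sum_{j=0}^{\lfloor\log_2k\rfloor}\frac{26\cdot2^{j+1}}{2^j}=O(k\log k).\qquad\square$$

We can now round any point of $Q_w$.

**Theorem 2** *There is an absolute constant $C$ such that, for every connected planar graph $G$ and every $w\ge3$,*

$$\Big(1+\frac{C\log^2w}{w}\Big)Q_w\ \subseteq\ P(G)\ \subseteq\ Q_w.$$

*In particular, for $0<\varepsilon\le1/2$, a linear program of size $n^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$, depending only on $G$ and $\varepsilon$, has integrality ratio at most $1+\varepsilon$ for all non-negative costs.*

**Proof.** Let $x\in Q_w$. It satisfies the SECs, so $2x$ dominates a convex combination of doubled spanning trees, and $2x\in P(G)$. This settles bounded values of $w$.

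For large $w$, Lemma 7 allows us to choose $k=\Theta(w/\log w)$ so that $H$ always has treewidth less than $w$. Draw $H$, then draw $\lambda$ by Lemma 4, and define $\ell$ by (7). By Lemma 1, $z(\ell)$ is a tour. By (8) and Lemmas 4 and 6,

$$\mathbb E\,z(\ell)\le\mathbb E\,y\le\big(1+O(\log k/k)\big)x.$$

The vector on the right dominates a convex combination of tours, so it lies in $P(G)$. $\square$

## 5 A Faster Approximation Scheme

The construction in Section 4 needs only the SECs. When costs are given, we can therefore avoid the linear program of Section 3 and test a single pattern inequality.

In this section, the costs $c$ are non-negative integers and $0<\varepsilon\le1/2$. We call a randomised algorithm *fast* if it is always correct and its expected running time is $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ times a polynomial in the input size.

The following routine takes a rational point $x^*\in\mathbb R^E$. It uses $k=\Theta(\varepsilon^{-1}\log(1/\varepsilon))$, chosen so that $\mathbb E\,y\le(1+\varepsilon/2)x^*$.

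1. If $x^*$ violates non-negativity or an SEC, return that inequality.
2. Repeat phases 1 and 2, with $x=x^*$, until $cy\le(1+\varepsilon)cx^*$.
3. Find a cheapest tour of the minor $M=(G-I)/Z$. Let $\beta$ be its cost.
4. If $x^*$ violates
$$\sum_{e\in K}c_e\,x(W_e)\ge\beta,\tag{10}$$
return (10). Otherwise, extend the tour of $M$ to a tour of $G$, using each edge of $Z$ once or twice, and return it.

**Lemma 8** *The routine is fast. It returns either a valid inequality for $P(G)$ that is violated by $x^*$, or a tour of cost at most $(1+\varepsilon)cx^*$.*

**Proof.** The graph $G-I$ contains $T$, so it is connected. Each of its tours contracts to a tour of $M$. Conversely, a tour of $M$ leaves an even number of odd vertices in each component of $(V,Z)$. Using each edge of $Z$ once or twice, we can correct these parities and obtain a tour of $G-I$.

Thus $\beta$ is the minimum of $\sum_{e\in K}c_ez_e$ over the tours of $G-I$. By Lemma 1, (7) and (8), this is the right-hand side of (3) for the pattern $H$ with weights $c$. So (10) is valid. If $x^*$ satisfies it, the tour returned costs at most

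$$\beta+2c(Z)\le cy\le(1+\varepsilon)cx^*.$$

We turn to the running time. By Markov's inequality, each trial in step 2 succeeds with probability at least $\varepsilon/3$. The distribution of $T$ can be computed in polynomial time [14].

Only the ranks are needed from Lemma 5, and approximate discs suffice to supply them. A circle packing can be computed to any polynomial number of bits in polynomial time, and its radii have ratios at most $2^{\mathrm{poly}(n)}$ [9, 25]. We can therefore find, for each $v$, a rational disc that contains disc $v$ and has radius $r'_v\le2r_v$.

Define $L'(v)$ from this disc, and use the rank $\max\{1,2L'(v)/r'_v\}$. This is at least $h(v)$, so Lemma 5(ii) remains true, while (i) holds with 8 in place of 4. Only the constant in Lemma 6 changes. Drawing each random real number to polynomially many bits changes the success probability by at most $\varepsilon/6$, and does not affect Lemma 7.

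Finally, contract a maximal forest of $Z$ in $G-I$. The other edges of $Z$ become loops, so the dual of the resulting graph is $H$ together with some bridges. By Lemma 7 and duality, $M$ has treewidth $O(k\log k)$. A cheapest tour in a planar graph of treewidth $s$ can be found in time $2^{O(s)}$ times a polynomial, by dynamic programming on a sphere cut decomposition [10]. Since $k\log k=O(\varepsilon^{-1}\log^2(1/\varepsilon))$, the routine is fast. $\square$

Lemma 8 applies to any metric STSP instance, planar or not, whenever the current fractional point has connected planar support. It gives either a cutting plane or, after shortcutting, a Hamiltonian circuit of cost at most $(1+\varepsilon)cx^*$. For the planar TSP, every point of $\mathbb R^E$ has planar support, and we obtain the following.

**Theorem 3** *Given a connected planar graph with non-negative integer costs, and $0<\varepsilon\le1/2$, a randomised algorithm finds a tour of cost at most $1+\varepsilon$ times the optimum. Its expected running time is $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ times a polynomial in the input size.*

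**Proof.** For an integer $b$, consider the polytope

$$P_b=\{x\in P(G):x\le2,\ cx\le b\}.$$

It has polynomial facet complexity, so the ellipsoid method can test it for emptiness with polynomially many separation queries [14]. Answer each query by checking $x\le2$ and $cx\le b$, and then calling the routine above. The inequalities returned have polynomial size.

If the routine returns a tour, stop; the tour costs at most $(1+\varepsilon)b$. If the ellipsoid method finds a point of $P_b$, call the routine on that point, where it must return a tour. Otherwise $P_b$ is proved empty. In that case the optimum exceeds $b$, since some optimal tour uses no edge more than twice.

Bisection between $-1$ and $2c(E)$ now finds an integer $b$ for which a tour is returned and $P_{b-1}$ is empty. The optimum is at least $b$, and the tour costs at most $(1+\varepsilon)b$. $\square$

## 6 Conclusions

In a planar graph, both the parity and the connectivity of a tour can be recorded by labels on the faces. The DP inequalities follow from patterns of treewidth two, and raising the treewidth leads first to near-optimal bounds and then to exact ones. Table 1 collects the guarantees.

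| Level $w$ | Guarantee for $Q_w$ |
|---|---|
| $3$ | all SECs, comb and DP inequalities |
| $s+2$, for $s\ge1$ | all valid inequalities of width at most $s$ |
| $O(\sqrt k)$ | all local cuts on $k$ connected sets |
| $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ | integrality ratio at most $1+\varepsilon$ |
| $O(\sqrt n)$ | $Q_w=P(G)$ |

Table 1: The relaxations for a connected planar graph. Level $w$ has size $n^{O(w)}$.

Three questions remain open.

- Is the worst-case ratio $1+\Theta(1/w)$? Under ETH it cannot be $1+O(w^{-2-\delta})$ for any $\delta>0$. Otherwise a level $O(n^{1/(2+\delta)})$ would decide planar Hamiltonicity in $2^{o(\sqrt n)}$ time (see [8]).
- Can a linear program that is independent of the costs achieve ratio $1+\varepsilon$ with size $f(\varepsilon)n^{O(1)}$?
- Are pattern inequalities of treewidth three or four useful in practice? We have not tested them computationally.

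## References

[1] D. Applegate, R. Bixby, V. Chvátal & W. Cook (2001) TSP cuts which do not conform to the template paradigm. In *Computational Combinatorial Optimization*, pp. 261–303. Berlin: Springer.

[2] S. Arora (1998) Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 45, 753–782.

[3] S. Arora, M. Grigni, D. Karger, P. Klein & A. Woloszyn (1998) A polynomial-time approximation scheme for weighted planar graph TSP. In *Proc. SODA*, pp. 33–41.

[4] D. Bienstock & N. Ozbay (2004) Tree-width and the Sherali–Adams operator. *Discr. Optim.*, 1, 13–21.

[5] R.D. Carr (2004) Separation algorithms for classes of STSP inequalities arising from a new STSP relaxation. *Math. Oper. Res.*, 29, 80–91.

[6] W.J. Cook, D.G. Espinoza & M. Goycoolea (2010) Generalized domino-parity inequalities for the symmetric traveling salesman problem. *Math. Oper. Res.*, 35, 479–493.

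[7] G. Cornuéjols, J. Fonlupt & D. Naddef (1985) The traveling salesman problem on a graph and some related integer polyhedra. *Math. Program.*, 33, 1–27.

[8] M. Cygan et al. (2015) *Parameterized Algorithms*. Cham: Springer.

[9] S. Dong, Y.T. Lee & K. Quanrud (2020) Computing circle packing representations of planar graphs. In *Proc. SODA*.

[10] F. Dorn, E. Penninkx, H.L. Bodlaender & F.V. Fomin (2010) Efficient exact algorithms on planar graphs: exploiting sphere cut decompositions. *Algorithmica*, 58, 790–810.

[11] T. Erlebach, K. Jansen & E. Seidel (2005) Polynomial-time approximation schemes for geometric intersection graphs. *SIAM J. Comput.*, 34, 1302–1323.

[12] Y. Finet & V. Drouin-Touchette (2026) Separating comb inequalities is NP-hard. arXiv:2610.09065.

[13] B. Gavish & S.C. Graves (1978) The travelling salesman problem and related problems. Working paper, Operations Research Center, MIT.

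[14] M. Grötschel, L. Lovász & A. Schrijver (1988) *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer.

[15] S. Kisfaludi-Bak, J. Nederlof & K. Węgrzycki (2021) A Gap-ETH-tight approximation scheme for Euclidean TSP. In *Proc. FOCS*. arXiv:2011.03778.

[16] P.N. Klein (2008) A linear-time approximation scheme for TSP in undirected planar graphs with edge-weights. *SIAM J. Comput.*, 37, 1926–1952.

[17] P. Koebe (1936) Kontaktprobleme der konformen Abbildung. *Ber. Sächs. Akad. Wiss. Leipzig, Math.-Phys. Kl.*, 88, 141–164.

[18] H. Le (2026) Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$. arXiv:2611.31072.

[19] A.N. Letchford (2000) Separating a superclass of comb inequalities in planar graphs. *Math. Oper. Res.*, 25, 443–454.

[20] A.N. Letchford & N.A. Pearson (2008) Exploiting planarity in separation routines for the symmetric traveling salesman problem. *Discr. Optim.*, 5, 220–230.

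[21] A. Magen & M. Moharrami (2009) Robust algorithms for Max Independent Set on minor-free graphs based on the Sherali–Adams hierarchy. In *Proc. APPROX*.

[22] D. Marx (2007) On the optimality of planar and geometric approximation schemes. In *Proc. FOCS*, pp. 338–348.

[23] F. Mazoit (2012) Tree-width of hypergraphs and surface duality. *J. Combin. Theory B*, 102, 671–687.

[24] G.L. Miller, S.-H. Teng, W. Thurston & S.A. Vavasis (1997) Separators for sphere-packings and nearest neighbor graphs. *J. ACM*, 44, 1–29.

[25] B. Mohar (1993) A polynomial time circle packing algorithm. *Discr. Math.*, 117, 257–263.

[26] J.K. Park & C.A. Phillips (1993) Finding minimum-quotient cuts in planar graphs. In *Proc. STOC*, pp. 766–775.

[27] A. Schrijver (2003) *Combinatorial Optimization: Polyhedra and Efficiency*. Berlin: Springer.

[28] H.D. Sherali & W.P. Adams (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discr. Math.*, 3, 411–430.
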